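# What a Second Zero Crossing Buys a Rational Sparse Autoencoder

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Rational Sparse Autoencoder (RSAE), a latent is active where a trainable polynomial is positive. Existing guarantees use only polynomials that cross zero once, so their supports are those of a threshold gate. We ask what further crossings are worth, measured by the least expected $\ell_0$ at which unlimited width drives the reconstruction error to zero. For data on a generic $n$-dimensional manifold in $\mathbb R^d$, we find a threshold at $d=\Theta(4^n/\sqrt n)$. Above it, an activation with two crossings needs **one** active latent, whereas activations with one crossing can need arbitrarily close to $d$. Below it, there are open families of manifolds on which no elementwise activation gets by with one active latent, whatever the width and the decoder. If $d$ is polynomial in $n$ and the number of active latents stays bounded, order $n$ of them can be necessary. The construction places thin bands along osculating hyperplanes. The converse rests on an exponential lower bound for the codimension of polynomial systems with non-rational singularities.

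## 1 Introduction

Sparse autoencoders (SAEs) are usually compared by their reconstruction error at matched $\ell_0$. Yin, Tang, Townsend and Yu (2026) improve this trade-off with a trainable rational activation. They prove non-inferiority to ReLU and, under stability and persistence assumptions, gains over JumpReLU and TopK.

These gains come from recalibrating the *values* of active latents. Every rational function constructed in their proofs is positive exactly on a half-line, and their regularizer for gated teachers counts active latents through a single zero crossing. Yet the architecture can also learn the *shape of the support*. A numerator with two crossings makes a latent fire on a slab instead of a half-space.

We ask how much sparsity this freedom can save. The natural benchmark is TopK with $k=1$, which can imitate a nearest-neighbor quantizer and so reconstructs any compactly supported distribution at unlimited width. TopK achieves this by making latents compete. An elementwise encoder has no competition, and a slab through an inner part of the data also meets the data far away. It is therefore unclear whether any elementwise activation can do the same.

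The following heuristic suggests the answer. Suppose a hyperplane has contact of order $\ell$ with an $n$-dimensional manifold. A slab of thickness $\rho^\ell$ around it captures volume $\rho^n$ near the contact point and volume about $\rho^\ell$ elsewhere. For $\ell>n$ the slab acts as a local detector. Such contact imposes about $\binom{2n}{n}$ linear conditions on the hyperplane. We prove that this count is correct up to a constant factor.

**Contributions.** We show that a second zero crossing can reduce the required $\ell_0$ from nearly $d$ to $1$, which is the largest possible reduction. We determine, up to an absolute constant, the ambient dimension from which one active latent always suffices on generic manifolds. The converse covers arbitrary per-feature activations and nonlinear decoders, with no bound on width or weights. Its main ingredient, Theorem A.3, may be of independent interest.

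## 2 Preliminaries and Related Work

**Sparse autoencoders.** Let $x\in\mathbb R^d$ have a compactly supported law $\mu$. An *elementwise code* and its reconstruction are

$$z_j=\phi_j(w_j^{\mathsf T}x+b_j),\quad j=1,\dots,M,\qquad \hat x=W_{\rm dec}z+b_{\rm dec},$$

where the $\phi_j$ are Borel functions. Write $N=\|z\|_0$ and $\mathcal R=\mathbb E\|x-\hat x\|^2$. Decoder columns may have any norm, as in the re-gauged models of Yin et al.

A code is *gated* if every set $\{\phi_j\ne0\}$ is a half-line. This includes ReLU, JumpReLU and all their recalibrations. In an RSAE, all features share one activation $C_{\rm out}[r(\cdot/C_{\rm in})]_+$, where $r=P/Q$ has finite degree and $Q\ge1$.

**SAEs on manifolds.** Engels et al. (2024) found multi-dimensional features in language models, and Bhalla et al. (2026) study how trained SAEs represent such manifolds. Hindupur et al. (2025) observed that threshold encoders have half-space receptive fields; Theorem 1 turns that observation into a cost in $\ell_0$. O'Neill et al. (2024) prove an amortization gap for recovering a prescribed code.

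The closest approximation result that we know is due to Dasgupta and Tosh (2020). They compare winner-take-all with thresholding on submanifolds of the sphere, where half-spaces already cut out small neighborhoods. Our problem arises when the data are not in convex position. Learnable activations on manifolds are also analyzed in arXiv:2612.14268, which concerns optimal reconstruction and its learnability.

**Rational singularities.** The word "rational" here is the algebro-geometric term and does not refer to the activation. Aizenbud and Avni (2016) connected rational singularities of fibers to regular pushforward densities over $p$-adic fields. Reiser (2018) proved the real version that we use. Kazhdan and Ziegler (2020) show that polynomial systems of high rank have rational singularities.

Our codimension bound borrows three ideas:

- Degeneration to monomial ideals and lattice-point counting give exponential colength bounds (de Fernex, Ein and Mustață, 2004; Zhuang, 2020; Liu and Zhuang, 2018).
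- The Jacobian ideal detects non-rationality through a log canonical threshold (Cluckers and Mustață, 2019).
- A moving singularity can be studied by differentiating in the parameters (Ein, Küchle and Lazarsfeld, 1995).

The colength bounds concern a fixed ideal. We need to bound a locus over which the ideal moves, without losing the exponential base $4$.

## 3 Critical Sparsity

For a class of codes, define the *critical sparsity*

$$k_{\rm class}(\mu)=\inf\bigl\{k:\ \inf\{\mathcal R:\mathbb EN\le k\}=0\bigr\},$$

where the inner infimum is over all members of the class, of any width. We write $k_{\rm gate}$, $k_{\rm Rat}$ and $k_{\rm any}$ for gated codes, RSAEs and all elementwise codes. For nonatomic $\mu$, all three lie in $[1,d]$. The upper bound uses $d$ shifted ReLUs, and the lower bound is (1) below.

Let $\pi$ be the $\mu$-measure of the interior of the convex hull of $\operatorname{supp}\mu$.

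**Theorem 1 (One crossing).** *If $\mu$ gives zero mass to every affine hyperplane, then*

$$k_{\rm gate}(\mu)\ge1+(d-1)\pi.$$

The remaining results use the following data model.

**Assumption 1 (Generic manifold).** The input is $x=\gamma(U)$, where $U$ has a density on $[0,1]^n$ that is bounded above and away from zero. The map $\gamma:\mathbb R^n\to\mathbb R^d$ is polynomial of degree at most $D$, with $D\ge n+3$ and $\binom{n+D}{n}>d$. Its coefficients are algebraically independent over $\mathbb Q$.

The last condition holds for Lebesgue-almost every $\gamma$. It makes $1,\gamma_1,\dots,\gamma_d$ linearly independent, so Theorem 1 applies.

**Theorem 2 (Two crossings).** *Let $\ell$ be the least even integer greater than $n$. Under Assumption 1, suppose that*

$$d\ge\binom{n+\ell}{n}+n.$$

*For every $\varepsilon>0$ there is an RSAE with $r(t)=1-t^{2p}$, for some $p$, such that $\mathbb EN\le1$ and $\mathcal R\le\varepsilon$. Hence $k_{\rm Rat}(\mu)=1$.*

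For $n=1,\dots,5$, the sufficient dimensions are $4,17,38,214,467$.

For the converse, let $\Omega_m$ consist of the points of $\mathbb R^d$ through which every affine subspace of codimension $m$ meets $\gamma|_{(0,1)^n}$ transversally somewhere. These are the points that the manifold surrounds. Lemma A.7 gives open families of maps for which $\mu(\Omega_m)$ is arbitrarily close to one.

**Theorem 3 (Arbitrary activations).** *Under Assumption 1, let $d\ge2n+1$, and let integers $m\ge1$ and $s\ge0$ satisfy*

$$m(s+2)\le n-1,\qquad 36\bigl(m(d+1)+1\bigr)\le\binom{n-m+s-2}{s}.$$

*Consider a sequence of elementwise codes, with arbitrary Borel decoders, such that $\mathcal R\to0$ and $\mathbb EN^m$ is bounded. Then*

$$\mathbb P(N\le m,\ x\in\Omega_m)\to0.$$

*In particular, if $2n+1\le d\le\frac1{36}\binom{2n-6}{n-3}-2$, then $k_{\rm any}(\mu)\ge1+\pi$.*

The last assertion is the case $m=1$, $s=n-3$. There the moment condition is just the expected $\ell_0$ budget.

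**Corollary 4 (Dimension threshold).**

1. *Let $d_n$ be the least integer such that $k_{\rm Rat}=1$ whenever Assumption 1 holds with $d\ge d_n$. For $n\ge9$,*

   $$\frac1{36}\binom{2n-6}{n-3}-2<d_n\le\binom{2n+2}{n}+n.$$

   *Thus $d_n=\Theta(4^n/\sqrt n)$. The same bounds hold with $k_{\rm any}$ in place of $k_{\rm Rat}$.*

2. *Let $d$ be as in Theorem 2 and let $\eta>0$. For all large $D$, there is a nonempty open set of maps whose generic members have $k_{\rm Rat}=1$ and $k_{\rm gate}\ge d-\eta$.*

3. *Fix an integer $a\ge2$, and let $n$ be large with $2n+1\le d\le n^a$. For every $\eta>0$ and all large $D$, there is a nonempty open set of maps whose generic members have the following property. Any sequence of elementwise codes with $\mathcal R\to0$ and uniformly bounded $N$ satisfies*

   $$\liminf\mathbb P\bigl(N\ge n/(a+4)\bigr)\ge1-\eta.$$

These results are compatible with the advantage over TopK proved by Yin et al., which concerns a fixed dictionary and a large budget. Appendix A contains the proofs.

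## 4 Construction

The RSAE of Theorem 2 is built in two steps. Let $V=\operatorname{span}(1,\gamma_1,\dots,\gamma_d)$ be the space of affine pre-activations, viewed as functions on the cube. Fix a small $\eta\in(0,1/2)$.

**Step 1: Randomized osculation.** At a point $u\in(0,1)^n$, choose $h\in V$ whose Taylor polynomial of order $\ell$ is $\|y-u\|^\ell$. Let $g_1,g_2,\dots$ be a basis of the elements of $V$ whose Taylor polynomial of order $\ell$ at $u$ vanishes. With independent $\xi_i$ uniform on $[-1,1]$, set

$$h_\xi=h+\sum_i\xi_ig_i,\qquad S(u,\rho)=\{y\in[0,1]^n:|h_\xi(y)|<(1+\eta)\rho^\ell\}.$$

The random term preserves the contact at $u$. It scatters the distant parts of the slab, so that those of different features do not pile up.

**Step 2: Packing.** Nearly fill the cube with small disjoint balls $B(u_j,(1+\eta)\rho_j)$, and draw their slabs independently. Feature $j$ has pre-activation $h_\xi/((1+\eta)\rho_j^\ell)$, built at $u_j$, and decoder column $\gamma(u_j)$. The shared activation is $[1-t^{2p}]_+$ with $p$ large, and $b_{\rm dec}=0$.

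## 5 Conclusion

The sign pattern of a trainable activation can change the sparsity needed for accurate reconstruction by a factor approaching $d$. Once the ambient dimension exceeds a constant times $4^n/\sqrt n$, two crossings let an elementwise encoder match TopK on every generic $n$-dimensional manifold. No activation lowers this dimension by more than a constant factor.

**Limitations.** These are approximation results at unlimited width and degree, and we report no experiments. The slabs are very thin, so the construction is sensitive to noise off the manifold. The two constants in Corollary 4(1) differ by a factor of about $10^4$. Below the threshold we do not determine $k_{\rm any}$ exactly, and our bounds for $m\ge2$ need a higher moment of $N$. If inputs are normalized to a sphere, then $\pi=0$ and the lower bounds are trivial.

## A Theoretical Derivation

The reconstruction is constant on $\{N=0\}$. For every $\varepsilon>0$, Markov's inequality therefore gives

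$$\mathbb P(N=0)\le\sup_c\mu(B(c,\varepsilon))+\mathcal R/\varepsilon^2.\tag{1}$$

For nonatomic $\mu$, it follows that $\mathcal R\to0$ forces $\mathbb P(N=0)\to0$.

### A.1 One Zero Crossing

*Proof of Theorem 1.* Let $K$ be a compact subset of the interior of the convex hull. The function

$$(w,x_0)\mapsto\mu\{x:w^{\mathsf T}(x-x_0)>0\}$$

is positive and lower semicontinuous on $S^{d-1}\times K$. It is therefore at least some $c_K\in(0,1]$. A gated feature that is active at a point of $K$ is active on one of these half-spaces. If $\mathbb EN\le k$, then at most $k/c_K$ features are active anywhere on $K$.

On the event $\{x\in K,\ N<d\}$, the reconstruction consequently lies in a union of at most $2^{k/c_K}$ affine hyperplanes. Hence

$$\mathbb P(x\in K,\ N<d)\le2^{k/c_K}\sup_H\mu\{\operatorname{dist}(x,H)\le\varepsilon\}+\mathcal R/\varepsilon^2.$$

The supremum tends to zero with $\varepsilon$, because hyperplanes are null and those meeting a fixed closed ball form a compact family. Thus the left side tends to zero with $\mathcal R$. Now use (1) and

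$$\mathbb EN\ge\mathbb P(N\ge1)+(d-1)\mathbb P(x\in K,\ N\ge d),$$

and let $\mu(K)\uparrow\pi$. ∎

### A.2 Two Zero Crossings

Genericity enters through one dimension count.

**Lemma A.1 (Parameter count).** *Let $F_0\subset F\subset\mathbb C$ be fields, with the coefficients of $\gamma$ algebraically independent over $F_0$. Suppose a surjective linear map defined over $F$ sends the coefficient vector to $f\in\mathbb C^\kappa$. Then*

$$\kappa\le\operatorname{trdeg}(F/F_0)+\operatorname{trdeg}(F(f)/F).$$

*Proof.* Let $\gamma$ have $\kappa'$ coefficients, and complete the map to an isomorphism over $F$. Then $F(\gamma)$ is generated over $F(f)$ by $\kappa'-\kappa$ elements. Its transcendence degree over $F_0$ is at least $\kappa'$. ∎

**Lemma A.2 (Localized slabs).** *Under the hypotheses of Theorem 2, Step 1 is possible for almost every $u$. For such $u$ and all sufficiently small $\rho$, the set $S(u,\rho)$ always contains the closed ball $B(u,\rho)$, and*

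$$\mathbb P_\xi\bigl(y\in S(u,\rho)\bigr)\le\eta\operatorname{vol}B(u,\rho)\qquad\text{for all }y\notin B(u,(1+\eta)\rho).$$

*Proof.* For almost every $u$, the coefficients of $\gamma$ remain algebraically independent over $\mathbb Q(u)$. Fix such a $u$ and put $J=\binom{n+\ell}{n}$. For $y\ne u$, consider the map to $\mathbb R^{J+1}$ that records a polynomial's Taylor coefficients of order at most $\ell$ at $u$, together with its value at $y$. On polynomials of degree at most $D$ this map is onto, since $D\ge\ell+1$.

We claim that it is already onto on $V$. Otherwise some nonzero $\lambda\in\mathbb R^{J+1}$ annihilates the image of $V$. Since $\lambda$ annihilates the image of the constant $1$, it lies in a $J$-dimensional subspace defined over $\mathbb Q$. After rescaling $\lambda$, the field $F=\mathbb Q(u,y,\lambda)$ has transcendence degree at most $n+J-1$ over $\mathbb Q(u)$. But each $\gamma_i$ is annihilated by a nonzero functional defined over $F$. Lemma A.1 gives $d\le n+J-1$, a contradiction.

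Thus $h$ exists, and the $g_i$ have no common zero other than $u$. By Taylor's theorem there is $r_0>0$ such that, for all $\xi$,

$$(1+\eta)^{-1}<\frac{h_\xi(y)}{\|y-u\|^\ell}<1+\eta\qquad(0<\|y-u\|\le r_0).$$

Since $\ell\ge2$, for small $\rho$ we obtain

$$B(u,\rho)\subset S(u,\rho)\cap B(u,r_0)\subset B(u,(1+\eta)\rho).$$

On the rest of the cube, $\max_i|g_i|\ge c>0$ by compactness. There $h_\xi(y)$ has density at most $1/(2c)$, so $\mathbb P_\xi(y\in S(u,\rho))\le2\rho^\ell/c$. This is $o(\rho^n)$ because $\ell>n$. ∎

*Proof of Theorem 2.* By Vitali's covering theorem, there are finitely many disjoint closed balls $B_j^+=B(u_j,(1+\eta)\rho_j)$ in the cube, of radius at most $\eta$, which satisfy Lemma A.2 and have total volume at least $1-\eta$. Discard balls one at a time until $\mathbb P(U\in\bigcup_jB_j^+)\le1-2\eta$. Since $U$ has bounded density, the set $G=\bigcup_jB(u_j,\rho_j)$ still satisfies $\mathbb P(U\notin G)=O(\eta)$.

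Draw the slabs $S_j$ independently, and put

$$T(y)=\sum_j\mathbf 1\{y\in S_j\setminus B_j^+\}.$$

For each $y$, this is a sum of independent indicators with total mean at most $\eta$. Hence $\mathbb E_\xi T(y)^2\le\eta+\eta^2\le2\eta$. By Fubini's theorem, we may fix slabs for which $\mathbb E\,T(U)^2\le2\eta$.

Since $T\le T^2$, the expected count satisfies

$$\mathbb EN\le\mathbb P\Bigl(U\in\bigcup_jB_j^+\Bigr)+\mathbb E\,T(U)\le1.$$

Let $C$ bound both $\|\gamma\|$ and its Lipschitz constant on the cube. Then

$$\Bigl\|\gamma(y)-\sum_j\gamma(u_j)\mathbf 1_{S_j}(y)\Bigr\|\le C\eta+2C\,\mathbf 1\{y\notin G\}+C\,T(y).$$

The mean square of the right side is $O(\eta)$.

Finally, $[1-t^{2p}]_+$ is nonzero exactly on $(-1,1)$ and converges boundedly to the indicator of that interval. Using it leaves $N$ unchanged and, for large $p$, gives $\mathcal R=O(\eta)$. Let $\eta\to0$. ∎

### A.3 Codimension of Non-Rational Singularities

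We work over $\mathbb C$. A divisorial valuation $v$ is a positive multiple of the order of vanishing along a prime divisor over affine space. Write $A(v)$ for its log discrepancy, scaled by the same multiple. The log canonical threshold of a nonzero proper ideal is $\operatorname{lct}(\mathfrak a)=\inf_vA(v)/v(\mathfrak a)$.

**Theorem A.3 (Codimension bound).** *Let $f=(f_1,\dots,f_m)$ be polynomials of degree at most $D$ in $q$ variables, and let $0\le s\le D$ with $m(s+2)\le q$. Suppose the scheme $\{f=0\}$ is nonempty and fails to be reduced, of pure codimension $m$, with rational singularities. Then the field $\mathbb Q(f)$ generated by the coefficients satisfies*

$$\operatorname{trdeg}\mathbb Q(f)<m\binom{q+D}{D}-\frac1{36}\binom{q-m+s-1}{s}.$$

**Lemma A.4 (Counting monomials).** *Let $m(s+1)\le q'$. Suppose an ideal $\mathfrak a\subset\mathbb C[y_1,\dots,y_{q'}]$ is zero or has $\operatorname{lct}(\mathfrak a)\le m$. Then more than $\frac1{36}\binom{q'+s-1}{s}$ monomials of degree $s$ are linearly independent modulo $\mathfrak a$.*

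*Proof.* Assume $\mathfrak a\ne0$, and let $\mathfrak b$ be its initial ideal for a monomial order. The monomials outside $\mathfrak b$ are independent modulo $\mathfrak a$.

The ideal $\mathfrak b$ is the flat limit of the images of $\mathfrak a$ under scalings $y_i\mapsto\tau^{\omega_i}y_i$, with all $\omega_i>0$ and $\tau\to0$. These scalings move every point to the origin. Lower semicontinuity of the threshold (Demailly and Kollár, 2001) gives $\operatorname{lct}(\mathfrak b)\le m$.

By Howald (2001), this means that $(1/m,\dots,1/m)$ is not interior to the Newton polyhedron of $\mathfrak b$. Separation gives $w\ge0$, normalized by $\sum_iw_i=q'$, such that

$$w\cdot a\ge q'/m\ge s+1\qquad\text{whenever }y^a\in\mathfrak b.$$

Draw $\theta$ uniformly from the probability simplex, and then draw $s$ independent indices with law $\theta$. By the Dirichlet integral, their count vector $a$ is uniform on the $\binom{q'+s-1}{s}$ exponents of degree $s$.

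Grünbaum (1960) shows that a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume. Hence $\mathbb P(w\cdot\theta\le1)\ge1/e$. Given such a $\theta$, the quantity $w\cdot a$ is a sum of $s$ independent nonnegative variables with means at most one. Feige (2006) shows that any such sum is less than $s+1$ with probability at least $1/13$. Therefore $\mathbb P(y^a\notin\mathfrak b)\ge1/(13e)>1/36$. ∎

*Proof of Theorem A.3.* We may assume $f\ne0$. Let $I=(f_1,\dots,f_m)$, let $Z$ be its zero scheme, and let $\Sigma\subset Z$ be the set where the Jacobian matrix $\nabla f$ has rank less than $m$.

**Step 1: A valuation witnessing the failure.** We claim that some divisorial valuation $v$ with center in $\Sigma$ satisfies

$$A(v)\le m\,v(I).\tag{2}$$

Suppose not. Consider a component of $\Sigma$ of codimension $c$, and let $\mathfrak m$ be the maximal ideal at its generic point. The classes of the $f_i$ in $\mathfrak m/\mathfrak m^2$ span a space of dimension $c'\le m-1$. Choose regular parameters with $I\subset(t_1,\dots,t_{c'})+\mathfrak m^2$. Give these $c'$ parameters weight $2$ and the others weight $1$. The resulting monomial valuation has $A(v)=c+c'$ and $v(I)\ge2$. Thus $c+c'>2m$, so $c\ge m+2$.

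Every component of $Z$ has codimension at most $m$, so none lies in $\Sigma$. It follows that $Z$ is a complete intersection that is regular in codimension one, and hence normal.

For a normal complete intersection of codimension $m$, Ein and Mustață (2004, Corollary 3.2) prove the equality of minimal log discrepancies

$$\operatorname{mld}(\Sigma;Z)=\operatorname{mld}(\Sigma;\mathbb C^q,mZ).$$

The right side is the infimum of the integers $A(\operatorname{ord}_E)-m\operatorname{ord}_E(I)$ over divisors centered in $\Sigma$. By supposition it is at least one. Thus $Z$ has canonical singularities, which are rational (Elkik, 1981). This contradiction proves (2).

**Step 2: Derivations that preserve the valuation.** Normalize $v=\operatorname{ord}_E$, and let $\mathcal O_v$ be its valuation ring. Choose étale coordinates $(t,u_2,\dots,u_q)$ near the generic point of $E$, with $E=\{t=0\}$. Every derivation of $\mathbb C[t,u]$, whether or not it is $\mathbb C$-linear, extends uniquely to $\mathcal O_v$. If it maps $t$ into $t\mathcal O_v$, it does not decrease $v$.

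This applies to $t\partial_t$ and to each $\partial_{u_i}$. For any derivation $\delta$ of the field $\mathbb C$, it also applies to the extension $\tilde\delta$ defined by $\tilde\delta t=\tilde\delta u_i=0$.

For a rational differential form $\omega$, let $v(\omega)$ be the least value of its coefficients in the basis of wedge products of $dt/t,du_2,\dots,du_q$. Then

$$v(dg)\ge v(g),\qquad v(\omega\wedge\omega')\ge v(\omega)+v(\omega'),\qquad v(dy_1\wedge\dots\wedge dy_q)=A(v).\tag{3}$$

**Step 3: An ideal with small threshold.** Let $\lambda_1\le\dots\le\lambda_m\le\infty$ be the exponents in the Smith normal form of $\nabla f$ over $\mathcal O_v$. There is a row vector $\beta\in\mathcal O_v^m$, with some entry $\beta_i$ a unit, such that every entry of $\beta\nabla f$ has value at least $\lambda_m$. Put $\lambda=\min\{\lambda_m,v(I)\}$. This is positive because $v$ is centered in $\Sigma$.

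Relabel the variables so that the minor $\Delta$ on the first $m$ columns has least value among the maximal minors. Then $v(\Delta)=\sum_j\lambda_j\le m\lambda_m$. Set

$$y'=(y_{m+1},\dots,y_q),\qquad dy'=dy_{m+1}\wedge\dots\wedge dy_q,\qquad\alpha=v(dy').$$

Since $v(y_j)\ge0$, (2) and (3) give $\alpha\le A(v)\le m\,v(I)$. The identity

$$\Delta\,dy_1\wedge\dots\wedge dy_q=df_1\wedge\dots\wedge df_m\wedge dy'$$

gives

$$v(\Delta)+A(v)\ge m\,v(I)+\alpha\ge A(v)+\alpha.$$

Hence $\alpha\le m\lambda_m$ as well, and so $\alpha\le m\lambda$.

Let $\mathfrak a=\{g\in\mathbb C[y']:v(g)\ge\lambda\}$. If $\mathfrak a\ne0$, the restriction $v'$ of $v$ to $\mathbb C(y')$ is nontrivial. A nontrivial restriction of a divisorial valuation is divisorial (Boucksom, Hisamoto and Jonsson, 2017, Lemma 4.1). In coordinates adapted to $v'$, write $dy'=J'\,(dt'/t')\wedge du'$, so that $v(J')=A(v')$. By (3),

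$$A(v')\le\alpha\le m\lambda\le m\,v'(\mathfrak a).$$

Thus $\mathfrak a=0$ or $\operatorname{lct}(\mathfrak a)\le m$.

**Step 4: Differentiating the coefficients.** Write $\delta f$ for the result of applying a derivation $\delta$ of $\mathbb C$ to the coefficients of $f$. These tuples form a subspace $\mathcal T\subset\mathbb C[y]_{\le D}^m$. In characteristic zero, $\dim\mathcal T=\operatorname{trdeg}\mathbb Q(f)$. The chain rule gives

$$\delta f=\tilde\delta f-\nabla f\cdot\tilde\delta y.$$

The entries of $\tilde\delta f$ have value at least $v(I)$, and those of $\tilde\delta y$ lie in $\mathcal O_v$. Therefore $v(\beta\cdot g)\ge\lambda$ for every $g\in\mathcal T$.

In particular, suppose $g\in\mathcal T$ has $g_i\in\mathbb C[y']$ and all other entries zero. Since $\beta_i$ is a unit, $g_i\in\mathfrak a$. Apply Lemma A.4 with $q'=q-m$, and place the resulting monomials in entry $i$. They are linearly independent modulo $\mathcal T$, which proves the bound. ∎

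### A.4 Arbitrary Activations

Assume the hypotheses of Theorem 3. Let $\mathcal S$ be the compact set of real $m\times d$ matrices with orthonormal rows.

**Lemma A.5 (Upper density bound).** *There is $C<\infty$ such that $(U_1,Wx)$ has density at most $C$ on $\mathbb R^{m+1}$ for every $W\in\mathcal S$.*

*Proof.* Let $\mathcal W$ be the variety of $m\times d$ matrices of rank $m$, and consider

$$\Phi:\mathbb A^n\times\mathcal W\to\mathbb A^{m+1}\times\mathcal W,\qquad\Phi(y,W)=(y_1,W\gamma(y),W).$$

Its fiber over a complex point $(c,b,W)$ is the zero scheme of $f=W\gamma(c,\cdot)-b$ in $q=n-1$ variables. The linear map $\gamma\mapsto W\gamma(c,\cdot)$ is onto the space of $m$-tuples of degree at most $D$. Lemma A.1, with $F=\mathbb Q(c,b,W)$, gives

$$\operatorname{trdeg}\mathbb Q(f)\ge m\binom{q+D}{D}-m(d+1)-1.$$

By Theorem A.3, every nonempty fiber is reduced, has pure dimension $n-1-m$, and has rational singularities. The source and target are smooth, so $\Phi$ is also flat.

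We now use Reiser (2018, Theorem 1.11). It concerns a flat morphism of smooth irreducible real varieties whose geometric fibers are reduced with rational singularities. Such a morphism sends every compactly supported measure with continuous density to another measure of that kind.

Apply it to $\chi(y)\psi(W)\,dy\,dW$. Here $\chi,\psi\ge0$ are continuous and compactly supported, $\chi$ dominates the density of $U$, and $\psi=1$ near $\mathcal S$. The pushforward has density at most some $C$. For each continuous compactly supported $\varphi\ge0$, it follows that

$$\int\varphi(y_1,W\gamma(y))\chi(y)\,dy\le C\int\varphi$$

for almost every $W$ near $\mathcal S$. The left side is continuous in $W$, so the inequality holds on all of $\mathcal S$. ∎

**Lemma A.6 (Lower density bound).** *The set $\Omega_m$ is open. For compact $K\subset\Omega_m$, there is $c_K>0$ such that*

$$\mathbb P(Wx\in E)\ge c_K\operatorname{vol}(E)$$

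*for all $W\in\mathcal S$ and all Borel $E\subset WK$. If $m=1$, then $\Omega_1$ contains the interior of the convex hull of $\operatorname{supp}\mu$.*

*Proof.* Let $x_0\in\Omega_m$ and $W\in\mathcal S$. By definition, $W\gamma$ takes the value $Wx_0$ at an interior point where it is a submersion. The inverse function theorem with parameters gives a ball around $Wx_0$ and a constant $c>0$ with the following property. For every $W'$ near $W$, the map $W'\gamma$ attains each point of the ball submersively, and the law of $W'x$ dominates $c$ times Lebesgue measure on the ball. Compactness of $\mathcal S$ gives openness, and compactness of $K\times\mathcal S$ gives the uniform bound.

Now let $m=1$, and let $x_0$ be interior to the convex hull. For a unit vector $w$, the polynomial $f=w^{\mathsf T}(\gamma-x_0)$ takes both signs on the open cube. By the proof of Lemma A.5, every slice $y_1=c$ of its zero scheme is reduced. Hence the algebraic set $\{f=0,\ \nabla f=0\}$ has dimension at most $n-2$, and it does not disconnect the open cube. A path that avoids it and joins the two signs contains a regular zero of $f$. Thus $x_0\in\Omega_1$. ∎

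*Proof of Theorem 3.* If $\gamma(y)=\gamma(\tilde y)$ with $y\ne\tilde y$, then Lemma A.1 with $F=\mathbb Q(y,\tilde y)$ gives $d\le2n$. So $\gamma$ is injective. By compactness, the preimage in the cube of any ball of radius $\varepsilon$ has diameter at most some $\omega(\varepsilon)$, where $\omega(\varepsilon)\to0$.

Fix a compact $K\subset\Omega_m$, a code, and a set $\mathcal A$ of at most $m$ features. Choose $W\in\mathcal S$ whose row space contains $w_j$ for all $j\in\mathcal A$. The event $\{\mathcal A\subset\operatorname{supp}z\}$ has the form $\{Wx\in E\}$ for a Borel set $E$. On the event $\{\operatorname{supp}z=\mathcal A\}$, the whole code is a Borel function of $Wx$, and hence so is $\hat x$.

For each value of $Wx$, the further condition $\|x-\hat x\|\le\varepsilon$ confines $U_1$ to an interval of length $\omega(\varepsilon)$. Lemmas A.5 and A.6 therefore give

$$\begin{aligned}
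\mathbb P(\operatorname{supp}z=\mathcal A,\ x\in K,\ \|x-\hat x\|\le\varepsilon)
&\le C\,\omega(\varepsilon)\operatorname{vol}(E\cap WK)\\
&\le\frac{C\,\omega(\varepsilon)}{c_K}\,\mathbb P(\mathcal A\subset\operatorname{supp}z).
\end{aligned}$$

The width disappears when we sum over $\mathcal A$, because

$$\sum_{|\mathcal A|\le m}\mathbb P(\mathcal A\subset\operatorname{supp}z)=\mathbb E\sum_{i\le m}\binom Ni\le\mathbb E(1+N)^m.$$

Consequently,

$$\mathbb P(N\le m,\ x\in K)\le\frac{C\,\omega(\varepsilon)}{c_K}\,\mathbb E(1+N)^m+\frac{\mathcal R}{\varepsilon^2}.$$

Let $\mathcal R\to0$, then $\varepsilon\to0$, and then exhaust $\Omega_m$ by compact sets. This proves the first assertion.

For the second, take $m=1$ and $s=n-3$. By (1) and Lemma A.6,

$$\liminf\mathbb EN\ge\liminf\bigl(\mathbb P(N\ge1)+\mathbb P(N\ge2)\bigr)\ge1+\mu(\Omega_1)\ge1+\pi.\qquad∎$$

### A.5 The Dimension Threshold

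**Lemma A.7 (Surrounded data).** *Fix the law of $U$, an integer $1\le m\le\min(n,d)$, and $\eta>0$. For all large $D$, there is a nonempty open set of maps of degree at most $D$ with $\pi\ge\mu(\Omega_m)\ge1-\eta$.*

*Proof.* Every hyperplane through a point of $\Omega_m$ is crossed transversally by the manifold. Hence $\Omega_m$ lies in the interior of the convex hull, and $\pi\ge\mu(\Omega_m)$.

Put $\sigma=\binom dm^{-1/2}$. By the Cauchy–Binet formula, every $W$ with $m$ orthonormal rows has an $m\times m$ coordinate block whose determinant has modulus at least $\sigma$. The singular values of this block are at most one, so each is at least $\sigma$.

Choose a compact subset of the cube with probability at least $1-\eta$, and $\binom dm$ disjoint closed $m$-dimensional discs in the open cube that avoid it. Let $\gamma_0$ be a smooth map that vanishes on the compact set. Require it to map the discs affinely onto the centered balls of radius $4/\sigma$ in the coordinate $m$-planes.

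Let $\gamma$ be sufficiently close to $\gamma_0$ in $C^1$. On the appropriate disc, $W\gamma$ is then a uniformly small perturbation of an affine isomorphism whose image contains the ball of radius $4$. It therefore attains every point of the unit ball of $\mathbb R^m$ submersively. Thus $\Omega_m$ contains the unit ball of $\mathbb R^d$, and $\gamma$ maps the compact set into that ball. Polynomials are dense in $C^1$, which completes the proof. ∎

*Proof of Corollary 4.* For (1), Theorem 2 gives the upper bound because $\ell\le n+2$. For the lower bound, take $d=\lfloor\frac1{36}\binom{2n-6}{n-3}\rfloor-2$, which is at least $2n+1$ when $n\ge9$. Lemma A.7 provides a generic map with $\pi>0$. Theorem 3 then gives $k_{\rm Rat}\ge k_{\rm any}>1$.

For (2), combine Theorems 1 and 2 with Lemma A.7, applied with $\eta/d$ in place of $\eta$.

For (3), take $s=a+2$ and $m=\lfloor(n-1)/(a+4)\rfloor$. The binomial coefficient in Theorem 3 has order $n^{a+2}$, while $m(d+1)=O(n^{a+1})$. The hypotheses therefore hold for large $n$. Since $m+1\ge n/(a+4)$, Theorem 3 and Lemma A.7 give the claim. ∎
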